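# Reconciliation Issue by Issue: Tight Trade-offs for $k$-median with Overlapping Quotas

Claude

*Autonomous unpublished manuscript*

## Abstract

Reconciliation $k$-median penalizes the total disagreement among cluster representatives. We study the finer requirement that the representatives meet a quota on each of $m$ issues or overlapping groups. Meeting all quotas is NP-hard, so an efficient algorithm must trade its approximation factor $\alpha$ against its *shortfall*, the number of seats by which it misses a quota.

We determine this trade-off for every constant $\alpha$ except two boundary values. Factors below $1+2/e$ are known to be hard even without quotas. For $1+2/e<\alpha<2$, we show that the best shortfall achievable in polynomial time is $\Theta(k^{2/3}\log^{1/3}m)$. For $\alpha>2$, it drops to $\Theta(\sqrt{k\log m})$, which is optimal even if the clustering cost is ignored. Our algorithms are randomized and select exactly $k$ representatives. The matching lower bounds are NP-hardness results.

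## 1 Introduction

Suppose that an assembly appoints a committee of $k$ members to settle a list of issues. Everyone in the assembly should be close to some member, which is the $k$-median objective. The committee should also be able to agree. For this purpose Ordozgoiti and Gionis [1] add to the objective the sum of pairwise distances between the members. If opinions are binary and are compared by Hamming distance, this penalty equals

$$\sum_t n_t(k-n_t),$$

where $n_t$ members support proposal $t$. A small sum does not prevent a deadlock on any particular proposal. To prevent one, we must control each tally separately, for example by requiring a two-thirds majority for a specified position on every issue.

The composition of the committee leads to the same kind of requirement. In their experiments on the US Congress, the authors of [1] reserve half of the seats for each party. An organization may also reserve seats by region, gender and profession, and these groups overlap.

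Both examples ask for a $k$-median solution that meets $m$ given quotas. Even deciding whether one exists is NP-hard [3]. We therefore ask by how many seats an efficient $\alpha$-approximation algorithm must be allowed to miss a quota. Unless $\mathbf{NP}\subseteq\mathbf{BPP}$, the answer is as follows.

| Approximation factor | Best worst-case shortfall |
|---|---|
| $\alpha<1+2/e$ | factor not achievable [13, 14] |
| $1+2/e<\alpha<2$ | $\Theta(k^{2/3}\log^{1/3}m)$ |
| $\alpha>2$ | $\Theta(k^{1/2}\log^{1/2}m)$ |

Informally, the exponent $2/3$ comes from moderate candidates who can each stand in for $B$ others. Deciding on $k/B$ such candidates moves seats in blocks of $B$, which disturbs the tallies by about $\sqrt{kB}$. Electing all of them breaks up the blocks, but uses about $k/B$ extra seats. The two losses are equal when $B=k^{1/3}$. With a factor above $2$, the $B$ candidates can instead stand in for one another.

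The paper makes the following contributions.

- We give a polynomial-time $(1+2/e+\varepsilon)$-approximation with shortfall $O(k^{2/3}\log^{1/3}m)$. It can also be tuned to fill a $1-\varepsilon$ fraction of every quota, up to $O(\log m)$ seats.
- We give a polynomial-time $(2+\varepsilon)$-approximation that misses each quota $r$ by only $O(\sqrt{r\log m})$, as independent sampling would.
- We prove that both shortfalls are optimal up to constant factors, so the transition occurs exactly at factor $2$.

Section 2 reviews earlier work. Section 3 defines the problem and states the lower bounds. Section 4 presents the algorithm and its guarantees, and Section 5 concludes. The proofs of the theorems are in the Appendix.

## 2 Related work

The $k$-median problem has recently been settled in general metrics. Cohen-Addad et al. [8] obtained factor $2+\varepsilon$, and Byrka et al. [9] obtained it by iterative randomized rounding. OpenAI [11] refined that rounding to reach $1+2/e+\varepsilon$, matching the known hardness. Hajiaghayi, Mahdian and Mirrokni [12] gave a sequential version for facility location. These works do not consider quotas.

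Reconciliation $k$-median was introduced in [1], and Spoerhase et al. [2] gave a constant-factor approximation. Quotas on groups define the *diversity-aware $k$-median* problem of Thejaswi, Ordozgoiti and Gionis [3]. It has constant-factor approximations for disjoint groups. For overlapping groups, factor $1+2/e+\varepsilon$ is achievable in time exponential in $k$ and $m$ [4]. The closest polynomial-time result that we know is by Harris et al. [5]. They handle several knapsack constraints with an additive violation, building on the factor-$3.25$ rounding of Charikar and Li [6].

Our proofs use several earlier ideas.

- The first rounding process modifies that of [12]. Its cost analysis follows theirs and uses an inequality of [11], quoted as Lemma 4.
- The second process modifies that of [9]. Splitting large updates appears in [10], and retaining a client's cheap assignments after an opening appears in [10, 11].
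- The preparation step uses standard filtering [6]. It replaces the preparations of [10, 11], which do not preserve marginals.
- The last step adapts the reduction of Li and Svensson [7].
- The lower bound combines the usual star-shaped integrality gap with the approach of Charikar, Newman and Nikolov [15] to the hardness of discrepancy.

## 3 Problem formulation

### 3.1 Preliminaries

The facilities $F$ and the clients $C$ are finite subsets of a metric space with distance $d$. All input numbers are rational. For $S\subseteq F$, let $f(S)=\sum_{j\in C}d(j,S)$. For vectors $a,y$ indexed by $F$, write $a(S)=\sum_{i\in S}a_i$ and $a(y)=\sum_i a_iy_i$. Let $\mathrm{Ball}(j,R)$ be the set of facilities within distance $R$ of $j$. Constants in $O_\varepsilon(\cdot)$ depend only on $\varepsilon$, and constants in $O(\varepsilon)$ are absolute.

### 3.2 Quotas on cluster representatives

A *quota* is a pair $(a,r)$ with $a\in[0,1]^F$ and $r\ge0$. Typically $a$ is the indicator of a group, or of the supporters of a proposal.

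**Problem 1 (quota $k$-median).** Given $F$, $C$, $k$ and $m\ge2$ quotas, find $S\subseteq F$ that minimizes $f(S)$, subject to $|S|=k$ and $a(S)\ge r$ for every quota $(a,r)$.

We denote the optimum by $\mathrm{OPT}$. The *shortfall* of $S$ is the maximum of $(r-a(S))_+$ over all quotas. Since $|S|=k$, an upper bound on $a(S)$ can be written as a quota for $1-a$.

### 3.3 Bounds on the shortfall

The following lower bounds hold even when $F=C$, all nonzero distances are $1$ or $2$, all weights are $0$ or $1$, and $m=k^{\Theta(1)}$.

**Theorem 1.**

*(a) For every $1\le\alpha<2$ there is $c>0$ such that, given an instance and a number $f_0$, it is NP-hard to distinguish the following cases:*

- *some set of $k$ facilities meets all quotas and costs at most $f_0$;*
- *every set of $k$ facilities with shortfall at most $c\,k^{2/3}\log^{1/3}m$ costs more than $\alpha f_0$.*

*(b) There is $c>0$ such that it is NP-hard to distinguish feasible instances from those in which every set of $k$ facilities has shortfall greater than $c\sqrt{k\log m}$.*

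## 4 The rounding algorithm

Let $y\in[0,1]^F$ with $y(F)\ge1$. The *nearest unit* of client $j$ is the vector $x\le y$ of mass one obtained by filling facilities in order of distance from $j$. It uses at most one facility partially. Let $L_j(y)=\sum_i x_i\,d(j,i)$ and $L(y)=\sum_jL_j(y)$. The nearest unit is a cheapest unit below $y$, so $L_j$ is convex and $|L_j(y)-L_{j'}(y)|\le d(j,j')$.

**Algorithm 1.**

1. By linear programming, minimize $L(y)$ over $y\in[0,1]^F$ with $y(F)=k$ and $a(y)\ge r$ for all quotas.
2. Concentrate isolated clusters of mass close to one. Then give up a little mass to create spare seats (Lemma 2).
3. Round the vector by one of two processes that make bounded changes in each step (Lemmas 5 and 7).
4. Adjust the result, which has at most $k+O_\varepsilon(1)$ facilities in a successful run, to size $k$ (Lemma 8).

The two choices in step 3 give the following guarantees. For fixed $\varepsilon>0$, both algorithms run in polynomial time and succeed with high probability on every feasible instance.

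**Theorem 2.** *Given $\theta\in(0,1]$ as part of the input, one can find $S$ with $|S|=k$ and $f(S)\le(1+2/e+\varepsilon)\,\mathrm{OPT}$ such that every quota satisfies*
$$a(S)\ge(1-\theta)r-O_\varepsilon(\theta^{-2}\log m).$$

We have $r\le k$, so taking $\theta$ of order $\min\{1,(\log m/k)^{1/3}\}$ gives shortfall $O_\varepsilon(k^{2/3}\log^{1/3}m)$.

**Theorem 3.** *One can find $S$ with $|S|=k$ and $f(S)\le(2+\varepsilon)\,\mathrm{OPT}$ such that every quota satisfies*
$$a(S)\ge r-O_\varepsilon\big(\sqrt{r\log m}\big).$$

The total disagreement of [1] can be controlled together with the quotas. Give each facility an opinion vector $o_i\in\{0,1\}^h$, and let $g(S)=\frac1{2h}\sum_{i,i'\in S}\|o_i-o_{i'}\|^2$.

**Corollary 1.** *Let $\alpha$ and $\Gamma$ be the factor and the shortfall of either theorem for $m+1$ quotas. In polynomial time one can list sets of $k$ facilities, each with shortfall at most $\Gamma$, so that the following holds with high probability. For every feasible $O$, some listed $S$ satisfies*
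$$f(S)\le\alpha f(O)\qquad\text{and}\qquad g(S)\le g(O)+\varepsilon k^2+k(\Gamma+1).$$

*Proof.* For $\pi\in[0,1]^h$, put $b_i=\|o_i-\pi\|^2/h$. If $\bar o_S$ is the mean opinion of $S$, then $k\,b(S)=g(S)+k^2\|\bar o_S-\pi\|^2/h$. By random sampling, some mean $\pi$ of $\lceil1/\varepsilon\rceil$ opinion vectors has $\|\bar o_O-\pi\|^2/h\le\varepsilon$. Enumerate all such means and all integers $0\le\beta\le k$, and run the algorithm with the additional quota $(1-b,\,k-\beta)$. For the right $\pi$ and $\beta=\lceil b(O)\rceil$, we get $g(S)\le k\,b(S)\le k(b(O)+1+\Gamma)$. ∎

## 5 Conclusions

Any polynomial number of overlapping quotas can be met up to $o(k)$ seats, with the same approximation factor as unconstrained $k$-median. We have found the exact order of this error and shown that it changes at factor $2$. The boundary factors $1+2/e$ and $2$ remain open, as does the best shortfall when $m$ is not polynomially related to $k$. Our results are theoretical: step 4 has a large exponent, and a practical substitute for it would be valuable.

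## Appendix

### A.1 Hardness results

We reduce from Label Cover [14, 16]. An instance is a simple bipartite graph $(U,W,E)$ without isolated vertices, regular on $U$, with a map $\pi_e:[q]\to[q]$ on each edge. A labeling satisfies $e=(u,w)$ if $\pi_e$ maps the label of $u$ to the label of $w$. For every $\eta>0$, it is NP-hard to distinguish satisfiable instances from those in which no labeling satisfies an $\eta$ fraction of the edges. This holds with $q$ and all degrees bounded by constants depending on $\eta$.

*Proof of Theorem 1.* Take $\tau=(2-\alpha)/7$ for part (a) and $\tau=1/7$ for part (b). Let $\eta=\tau^2/4$. In this proof, hidden constants depend on $\tau$. Let $n=|U|$ be large, let $\ell=\lceil\log_2n\rceil$, and let $B$ be a positive integer to be chosen.

**Construction.** For each $(u,a)\in U\times[q]$, create a star with one hub and $B$ leaves. A hub is at distance $1$ from its leaves, and all other distances are $2$. Every point is both a client and a facility. Set $k=n+n(q-1)B$.

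For each $w\in W$, fix a reference edge $e_w=(u_w,w)$. For $u\in U$, $e=(u,w)\in E$ and $b\in[q]$, define the sets of stars
$$I_u=\{u\}\times[q],\qquad I_{e,b}=\{(u,a):\pi_e(a)=b\}\cup\{(u_w,a):\pi_{e_w}(a)\ne b\}.$$
There are $O(n)$ sets, and each meets $O(1)$ others. Partition them into $O(1)$ classes of pairwise disjoint sets. Divide each class into $\ell$ blocks of size $O(n/\ell)$.

For each class, take a polynomial-size 4-wise independent family of sign vectors indexed by that class. Close the family under negating any collection of blocks. For each resulting vector, let $J$ consist of the sets with sign $+1$, and let $G_J$ be the leaves of their stars. Require
$$|S\cap G_J|=|G_J|-B|J|,$$
using one quota for $G_J$ and one for its complement. (A negative lower bound is replaced by zero.) One more quota requires at least $k-n$ leaves. Counting repetitions, $m=n^{\Theta(1)}$.

For a set $S$ of size $k$, let $x_{u,a}$ be the fraction of the leaves of star $(u,a)$ that are *not* in $S$. Put $v_I=x(I)-1$. The requirement for $J$ says that $B\sum_{I\in J}v_I=0$.

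**Completeness.** Given a satisfying labeling, select the hub of each star that corresponds to a chosen label, and all leaves of the other stars. Then $v=0$, all quotas are met, and the cost is at most $f_0=nB+qn$.

**Soundness.** Suppose that no labeling satisfies an $\eta$ fraction of the edges, and that $S$ has shortfall at most $\Gamma$.

For 4-wise independent signs $s$ and any vector $v'$, we have $\mathbb E\langle s,v'\rangle^4\le3\|v'\|_2^4$. Hölder's inequality then gives $\mathbb E|\langle s,v'\rangle|\ge\|v'\|_2/\sqrt3$. Apply this to each block of a class, sum, and negate the blocks with a negative inner product. We obtain a vector of the family whose inner product with $v$ is $\Omega(\sqrt{\ell/n})$ times the $\ell_1$-norm of $v$ on the class. The quotas for this vector and for its negation bound the inner product by $2\Gamma/B$. Hence
$$\|v\|_1=O\big(\Gamma\sqrt{n/\ell}\,/B\big).\tag{1}$$

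Suppose that $\|v\|_1\le c'n$ for a sufficiently small constant $c'\le\tau$. Call $u$ *good* if $|v_I|\le\tau/2$ for $I=I_u$, and for $I=I_{u_w}$ and $I=I_{e,b}$ for all edges $e=(u,w)$ and all $b$. Since degrees are bounded, all but $\tau n/2$ vertices are good. Call $u$ *peaked* if $x_{u,a}\ge2\tau$ for some $a$. We claim that fewer than $\tau n$ vertices are peaked.

Otherwise, at least $\tau n/2$ vertices are both good and peaked. Give each of them such a label $a$. Give each $w$ a uniformly random label from the list
$$\Big\{b:\sum_{a':\,\pi_{e_w}(a')=b}x_{u_w,a'}\ge\tau\Big\},$$
if the list is nonempty. Let $e=(u,w)$ with $u$ good and peaked. The bound for $I_{u_w}$ shows that the list has at most $2/\tau$ elements. Together with the bound for $I_{e,\pi_e(a)}$, it shows that the list contains $\pi_e(a)$. The expected fraction of satisfied edges is therefore at least $\tau^2/4$. This contradiction proves the claim.

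For (b), take $B=1$, so $k=\Theta(n)$. If $\Gamma\le c\sqrt{k\log m}$ for a small $c$, then (1) gives $\|v\|_1\le c'n$. Since $x$ is integral, every good vertex is peaked, contrary to the claim.

For (a), take $B=\lceil\sqrt{n/\ell}\rceil$, so $n=\Theta(k^{2/3}\log^{1/3}m)$. For a small $c$ we have $\Gamma\le n$ and $\|v\|_1\le c'n$. Thus $S$ has at most $2n$ hubs.

At least $nB-n$ leaves are unselected. At most $(\tau n+\|v\|_1)B\le2\tau nB$ of them belong to peaked vertices. At most $2n\cdot2\tau B$ of the others have a selected hub. Every remaining unselected leaf pays $2$, so
$$f(S)\ge(2-6\tau)nB-2n>\alpha f_0$$
for large $n$. ∎

### A.2 Approximation guarantees

We assume that $1/\varepsilon$ is a large integer and prove the factors with $O(\varepsilon)$ in place of $\varepsilon$. We also assume that $k$ exceeds a suitable constant depending on $\varepsilon$, since otherwise all solutions can be enumerated. We use dependent rounding in the following standard form.

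**Lemma 1 ([17]).** *Given $y\in[0,1]^F$ and disjoint blocks of facilities, one can sample $Y\in[0,1]^F$ with mean $y$ that agrees with $y$ outside the blocks. In each block, $Y$ has the same sum as $y$ and at most one fractional coordinate. Moreover,*
$$\mathbb E\prod_i(1-c_iY_i)\le\prod_i(1-c_iy_i)\quad\text{for all }c\in[0,1]^F.$$

Indeed, each step transfers a mean-zero amount between two coordinates, and the product is concave in that direction. The inequality persists if the remaining coordinates are rounded independently. It implies that covariances are nonpositive. For $a\in[0,1]^F$ and $\theta\in(0,1]$, taking $c_i=(1-e^{-\theta})a_i$ gives
$$\Pr[a(Y)<(1-\theta)a(y)-t]\le e^{-\theta t}.\tag{2}$$
The same tail bound holds for sums of independent variables in $[0,1]$.

#### Creating spare seats

The error of our rounding will depend on the fractionality $\nu(y)=\sum_i\min\{y_i,1-y_i\}$. We first arrange that a proportional amount of mass can be given up cheaply.

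Let $y(F)=k$, let $x^j$ be the nearest unit of $j$, and write $L_j=L_j(y)$. Put $M=4/\varepsilon^3$ and $\kappa_0=\varepsilon/M$. Scan the clients by increasing $L_j$, and make $j$ a *leader* if no earlier leader is within distance $ML_j$. Every client $j$ then has a leader $s$ with $L_s\le L_j$ and $d(j,s)\le ML_j$.

Let $\ell_s>ML_s$ be the distance from leader $s$ to the nearest other leader, or $\infty$ if there is none. The *cells* $Q_s=\{i:d(s,i)<\ell_s/2\}$ are disjoint. We distinguish three types of leader.

- A leader is *deficient* if $y(\mathrm{Ball}(s,\varepsilon^2\ell_s))<1$. Its *core* is $\mathrm{Ball}(s,\varepsilon^3\ell_s)$. The core has mass $1-c_s$, where $0<c_s\le L_s/(\varepsilon^3\ell_s)\le1/4$.
- A leader is *tight* if it is not deficient and $y(Q_s)\le1+\kappa_0$. Its core is $\{i:x^s_i\ge(1-\varepsilon)y_i>0\}$, which lies in $\mathrm{Ball}(s,\varepsilon^2\ell_s)$.
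- Every other leader is *crowded* and has no core. In particular, a sole leader is crowded.

Apply Lemma 1 to the cores, and call the result $y^+$. Define $y^-\le y^+$ as follows. For a deficient leader, keep mass $1-2c_s$ on the one surviving facility of its core. For any other leader, keep its nearest unit in $y^+$. Set all other coordinates to zero. Thus $y^-(Q_s)\in[1/2,1]$, and this mass lies within $\varepsilon^2\ell_s$ of $s$. Put
$$N=k-y^-(F),\qquad y^\kappa=(1-\kappa)y^++\kappa y^-.$$
The number $N$ is not random.

**Lemma 2.** *For $0\le\kappa\le2\kappa_0$ and $a\in[0,1]^F$,*
$$\mathbb EL(y^\kappa)\le(1+O(\varepsilon))L(y),\qquad \nu(y^\kappa)=O_\varepsilon(N),$$
$$y^\kappa(F)=k-\kappa N,\qquad a(y^\kappa)\ge a(y^+)-\kappa\min\{a(y^+),N\}.$$

*Proof.* The last two statements follow from the definitions.

**Cost of $y^+$.** Call $j$ *close* to a deficient leader $s$ if $d(j,s)\le\varepsilon^2\ell_s/4$, and close to a tight leader $s$ if $d(j,s)\le\varepsilon\ell_s$. A client is close to at most one leader. Its distances to the facilities of any other core agree within a factor $1+O(\varepsilon)$.

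We find a unit $x\le y$ that costs $j$ at most $(1+10\varepsilon)L_j$ and satisfies $x\ge(1-\varepsilon)y$ on the core of the close leader. If there is no close leader, take $x^j$. If $j$ is close to a deficient $s$, also take $x^j$. Indeed, $\mathrm{Ball}(j,d(j,s)+\varepsilon^3\ell_s)$ contains the core and has mass less than one.

If $j$ is close to a tight $s$, take $x^s$. Let $D=d(j,s)$. Since $s$ is the leader nearest to $j$, we have $D\le ML_j$. The unit $x^j$ has mass at most $4L_j/\ell_s$ outside $Q_s$. So $x^j$ and $x^s$ share all but at most $\kappa_0+4L_j/\ell_s$ of their mass.

Let $R$ be the largest distance from $s$ used by $x^s$. Where $x^s_i>x^j_i$, we have $d(j,i)\le R+D$. Where $x^j_i>x^s_i$, we have $d(j,i)\ge R-D$. The additional cost of $x^s$ is therefore at most $2D(\kappa_0+4L_j/\ell_s)\le10\varepsilon L_j$.

After rounding, let $j$ take from each core the amount that $x$ took. Its expected cost in the close core is at most the sum of $y_id(j,i)$ over that core. It follows that $\mathbb EL_j(y^+)\le(1+O(\varepsilon))L_j$.

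**Cost of $y^-$.** A leader that is not deficient has $L_s(y^-)=L_s(y^+)$. A deficient leader can take its missing mass $2c_s\le1/2$ from the cell of the nearest other leader, at distance at most $2\ell_s$. So $L_s(y^-)\le L_s(y^+)+ML_s$. Passing from each client to its leader gives $\mathbb EL_j(y^-)\le3ML_j$. The cost bound now follows by convexity.

**Fractionality.** Outside the cells all mass is dropped, so it suffices to compare the contribution $\nu_s$ of $Q_s$ to $\nu(y^+)$ with $n_s=(y^+-y^-)(Q_s)$. If $s$ is deficient, then $\nu_s\le n_s$. If $s$ is crowded, then $\nu_s\le1+n_s\le(1+1/\kappa_0)n_s$.

If $s$ is tight and its core has mass $t$, then
$$\nu_s\le|1-t|+y(Q_s)-t=n_s+2(1-t)_+.$$
When $t<1$, the unit $x^s$ takes mass $1-t$ from a facility $i$ outside the core. Hence $n_s\ge y_i-x_i^s>\varepsilon y_i\ge\varepsilon(1-t)$.

Thus $\nu(y^+)=O_\varepsilon(N)$. Finally, $\nu(y^\kappa)\le\nu(y^+)+N$. ∎

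#### Election processes

An *election process of width $H\ge1$* starts from $X=\emptyset$ and a vector $z=y\in[0,1]^F$. In each step it chooses a *move* with probability proportional to a weight. A move multiplies each $z_i$ by a factor $1-\sigma_i$. It may also *elect* one facility $h$ with $z_h>0$ and $\sigma_h=1$, adding it to $X$. We require that:

1. for each $i$ with $z_i>0$, the moves electing $i$ have total weight $z_i$, and the weighted sum of $\sigma_i$ over all moves is $1$;
2. every $\sigma_i$ lies in $\{0\}\cup[\varepsilon,1]$;
3. every move removes mass $\sum_iz_i\sigma_i\le H$;
4. the process reaches $z=0$ in a bounded number of steps.

Let $\zeta_i=z_i+\mathbf 1[i\in X]$. The *movement* of the process is the sum of the absolute changes of all $\zeta_i$ over all steps.

**Lemma 3.** *We have $\Pr[i\in X]=y_i$, and the expected movement is at most $4\nu(y)/\varepsilon$. For $a\in[0,1]^F$ and $\theta\in(0,1]$,*
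$$\operatorname{Var}a(X)\le4H\nu(y)/\varepsilon,\qquad\Pr[a(X)<(1-\theta)a(y)-t]\le e^{-\theta t/(2H)}.$$

*Proof.* By condition 1, each $\zeta_i$ is a martingale. This gives the marginals. It also shows that the expected movement of $\zeta_i$ is twice its expected total increase.

An increase occurs only when $i$ is elected, so its expectation is at most $y_i$. While $z_i=y_i>0$, the moves that change $z_i$ have total weight at least $1$. Those that do so without electing $i$ have weight at most $(1-y_i)/\varepsilon$. So the first change is an election, with increase $1-y_i$, except with probability at most $(1-y_i)/\varepsilon$. The expected increase is therefore also at most $2(1-y_i)/\varepsilon$.

This proves the movement bound. The variance bound follows because the martingale $a(\zeta)$ has jumps of size at most $H$.

For the tail bound, let $G\in[0,1]$ be the $a$-weight elected in a step, and let $D=\sum_ia_iz_i\sigma_i\le H$. Conditioned on the past, $\mathbb EG=\mathbb ED$. Put $\eta=\theta/(2H)$ and $Z=\eta((1-\theta)D-G)$. Then $|Z|\le1$, and
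$$\mathbb Ee^Z\le1+\mathbb EZ+\mathbb EZ^2\le1+(-\eta\theta+2\eta^2H)\,\mathbb ED=1.$$
Over the whole process, the values of $G$ sum to $a(X)$ and those of $D$ sum to $a(y)$. Apply Markov's inequality to the product of the factors $e^Z$. ∎

Both cost analyses use the following bookkeeping. Fix a client $j$ and write $d_i=d(j,i)$. The client holds a vector $u\le z$, initially its nearest unit. Put $w=u(F)$ and $V=\sum_iu_id_i$. Each move multiplies $u_i$ by $1-\sigma_i$.

If the move elects $h$, then with probability $u_h/z_h$, evaluated before the move, the client also *prunes*: it sets certain coordinates of $u$ to zero. The *drift* of a quantity is the weighted sum, over all moves, of its expected change. A quantity with nonpositive drift is a supermartingale.

#### Rounding with factor $1+2/e$

For $v\in[0,1]$, define
$$A(v)=1+2\int_0^1(1-e^{-tv})\,dt,\qquad P(v)=\tfrac12A'(v),\qquad\gamma(v,w)=A(v)+2P(v)(w-v).$$
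Then $A(1)=1+2/e$ and $1/4<P(v)\le1/2$, and
$$(1+v)A(v)+2vP(v)=1+3v.\tag{3}$$
Since $A$ is concave, $\gamma(v,w)\ge A(w)\ge1$ for $w\in[0,1]$.

**Lemma 4 ([11, Theorem 4.1], in the form of [12, Theorem 3.4]).** *Let $v\in[0,1]$ and $w\in(0,1]$. Put $P=P(v)$, $\gamma=\gamma(v,w)$ and $\mu=\gamma-1-2Pw$. Let $i,t$ be independent samples from a distribution on a finite set. Let $D_i,\bar R_i\ge0$ and $q_{ti},s_i\in[0,1]$ satisfy $\mathbb E_iD_i=1$ and*
$$\bar R_i(1-Pq_{ti})\le D_i+D_t\quad\text{whenever }q_{ti}<1.$$
*Put $\chi_i=\mathbb E_tq_{ti}$ and*
$$\begin{aligned}\mathcal E={}&\mathbb E_i\Big[(1-Ps_i)\big((1-\chi_i)\bar R_i-D_i-1\big)+\chi_i\big(\mu D_i+(2-s_i)Pw(D_i+1)\big)\Big]\\&-\mathbb E_{i,t}\big[(1-q_{ti})(D_t-\gamma D_i)_+\big].\end{aligned}$$
*Then $w\,\mathcal E\le2P(w-v)^2$.*

**Lemma 5.** *Let $y(F)\ge1$ and $B\ge1$. There is a polynomial-time election process of width $3B$ that also produces a set $T\supseteq X$ with*
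$$\mathbb Ef(T)\le(1+2/e+4\varepsilon)L(y),\qquad\mathbb E|T\setminus X|\le\frac{4\nu(y)}{\varepsilon B}.$$

*Proof.* **The process.** Consider only facilities with $z_i>0$, and suppose first that $z(F)\ge1$. Let $v=\sum_jw_jV_j/\sum_jV_j$, or $v=1$ if the denominator is zero. Put $P=P(v)$ and choose a rational $\hat P\in[P-\varepsilon,P]$. For each $i$, choose $R_i>0$ so that
$$q_{hi}=\min\Big\{1,\frac{(1-d(i,h)/R_i)_+}{\hat P}\Big\}\quad\text{satisfies}\quad\sum_hz_hq_{hi}=1.$$
This is possible because the sum varies continuously from $z_i$ to $z(F)$. By definition,
$$q_{hi}>0\Rightarrow d(i,h)\le R_i(1-\hat Pq_{hi}),\qquad q_{hi}<1\Rightarrow d(i,h)\ge R_i(1-\hat Pq_{hi}).\tag{4}$$

For $\xi\in[0,1)$, let $\sigma_{hi}=\varepsilon\lfloor q_{hi}/\varepsilon+\xi\rfloor$. For uniform $\xi$, this has mean $q_{hi}$ and second moment at most $q_{hi}^2+\varepsilon q_{hi}$.

For each $h$ and $\xi$, greedily partition the facilities into pieces, measuring facility $i$ by $z_i\sigma_{hi}$. Every piece has size at most $3B$. If there are several pieces, each has size at least $B$. Each piece defines a move of weight $z_h\,d\xi$, which applies $\sigma_{hi}$ on that piece only and adds $h$ to $T$. The move whose piece contains $h$ elects $h$. The other moves are *auxiliary* and elect nobody.

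When $0<z(F)<1$, a final move sets $z=0$. It elects $h$, also adding it to $T$, with weight $z_h$, and elects nobody with weight $1-z(F)$.

Conditions 1–3 hold by construction. Every move before the final one elects a facility or removes mass at least $B$, so there are at most $2|F|+1$ steps. There are polynomially many distinct moves. Their multipliers are multiples of $\varepsilon$, so bit lengths stay polynomial. Each auxiliary move contributes at least $B$ to the movement, and Lemma 3 gives the bound on $\mathbb E|T\setminus X|$.

**One move.** Let $b=d(j,T)$, taken to be the diameter of $F\cup C$ while $T$ is empty. Hold $v$ fixed during the move, put $\gamma=\gamma(v,w)$, and define
$$\phi=\gamma(v,w)V+(1-w)b.$$
Pruning keeps only the coordinates with $\hat\gamma d_i<d_h$, for a rational $\hat\gamma\in[\gamma,\gamma+\varepsilon]$.

Consider a move that adds $h$ to $T$. Put $b_h=\min\{b,d_h\}$, $\Delta=\sum_iu_i\sigma_i$ and $U=\sum_iu_i\sigma_id_i$. Without pruning,
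$$\phi'-\phi\le\Delta b_h-\gamma U-2P\Delta(V-U)\le\sum_iu_i\sigma_i(d_h-\gamma d_i)_+.\tag{5}$$
With pruning, $\phi'\le\gamma V'+(1-w')d_h$, so
$$\phi'\le d_h-\sum_iu_i(1-\sigma_i)(d_h-\gamma d_i)_++\varepsilon V.\tag{6}$$

**The drift.** Split the weight $z_h$ of every move of $h$ into two shares, $u_h$ and $z_h-u_h$.

For the first share, use (6) on the electing move and the last bound of (5) on the auxiliary moves. The terms in $\sigma_i$ have the same coefficient in both bounds, so splitting into pieces costs nothing. The total contribution is at most
$$V-w\phi-W+\varepsilon V,\qquad\text{where }W=\sum_{i,t}u_iu_t(1-q_{ti})(d_t-\gamma d_i)_+.$$

For the second share, use the first bound of (5). Assume that $w>0$, since otherwise $\phi=b$ cannot increase. Put $\chi_i=\sum_tu_tq_{ti}/w$. For some $s_i\in[0,1]$,
$$\sum_h(z_h-u_h)q_{hi}=1-w\chi_i,\qquad\sum_h(z_h-u_h)q_{hi}^2=s_i(1-w\chi_i).$$
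By (4),
$$\begin{aligned}\sum_h(z_h-u_h)q_{hi}b_h&\le(1-w\chi_i)\min\{b,\ d_i+(1-\hat Ps_i)R_i\}\\&\le(1-w)b+w(1-\chi_i)\big(d_i+(1-\hat Ps_i)R_i\big).\end{aligned}$$
Also, $2\sigma_i\sigma_t\le\sigma_i^2+\sigma_t^2$ gives $2\Delta U\le\sum_iu_i\sigma_i^2(V+wd_i)$ for each move.

When we add the two shares, the terms in $b$ cancel. The drift of $\phi$ is at most
$$\begin{aligned}(1-w\gamma+2\varepsilon)V-W+\sum_iu_i\Big[&w(1-\chi_i)\big(d_i+(1-\hat Ps_i)R_i\big)\\&+(1-w\chi_i)\big(Ps_i(V+wd_i)-\gamma d_i-2PV\big)\Big].\end{aligned}\tag{7}$$

If $V=0$, then $u$ is supported on one facility, with $d_i=0$ and $\chi_i=1$, so (7) is zero. Otherwise, use the distribution $u/w$ and put $D_i=wd_i/V$ and $\bar R_i=wR_i/V$. By (4) and the triangle inequality, these satisfy the hypothesis of Lemma 4. That hypothesis also gives $\mathbb E_i(1-\chi_i)\bar R_i\le2$, so replacing $\hat P$ by $P$ in (7) costs at most $2\varepsilon V$.

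Collecting terms with $\mathbb E_iD_i=1$, we find that (7) is at most
$$\big(1+3w-(1+w)\gamma-2Pw+w\,\mathcal E+4\varepsilon\big)V.$$
By (3),
$$1+3w-(1+w)\gamma-2Pw=K_v(w-v)-2P(w-v)^2,$$
where $K_v=3-A(v)-(4+2v)P$. Lemma 4 therefore bounds the drift of $\phi$ by $K_v(w-v)V+4\varepsilon V$.

**Summing over clients.** The terms $K_v(w_j-v)V_j$ sum to zero by the choice of $v$. The drift of $V_j$ is at most $-V_j$. Hence $\Psi=\sum_j(\phi_j+4\varepsilon V_j)$ has nonpositive drift. Replacing $v$ by the new weighted mean $v'$ cannot increase $\Psi$, because $\gamma$ is affine in its second argument and $\gamma(v,v')\ge\gamma(v',v')$.

Initially $\Psi=(1+2/e+4\varepsilon)L(y)$. Once $z(F)<1$, the set $T$ is nonempty, and the expected final cost of a client is at most $V+(1-w)b\le\phi$. ∎

#### Rounding with factor $2$

We now avoid auxiliary openings by letting each facility remove mass only near itself. Let $y(F)\ge B\ge2$. For any point $j$, let $\rho(j)$ be the least radius with $y(\mathrm{Ball}(j,\rho(j)))\ge B$. This function is positive and 1-Lipschitz.

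**Lemma 6.** *There is a polynomial-time election process of width $B$ such that every client $j$ satisfies:*

*(a) $\mathbb E\min\{d(j,X),\rho(j)\}\le2L_j(y)$;*

*(b) if $y(\mathrm{Ball}(j,R))\ge1$ and $\rho(j)>3R$, then $d(j,X)\le3R$ in every outcome.*

*Proof.* Again consider only facilities with $z_i>0$. Call $h$ *eligible* for $i$ if $d(h,i)<\rho(h)$. For each $i$, scan its eligible facilities by increasing distance. Give each the largest $q_{hi}\le1$ that keeps $\sum_hz_hq_{hi}\le1$. Ineligible facilities have $q_{hi}=0$. Note that $q_{ii}=1$.

For each $h$ and $\xi\in[0,1)$, a move of weight $z_h\,d\xi$ elects $h$ and sets $z_i=0$ whenever $\xi<q_{hi}$. For each $i$, a further move of weight $1-\sum_hz_hq_{hi}$ only sets $z_i=0$. This is an election process of width $B$ with at most $|F|$ steps.

For (b), the facilities of $\mathrm{Ball}(j,R)$ have $\rho>2R$, so they are eligible for one another. When the first of them, say $i$, is removed, its scan has reached total weight one within distance $2R$. The move therefore elects a facility within $2R$ of $i$.

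For (a), put $b=\min\{d(j,X),\rho(j)\}$ and $\phi=2V+(1-w)b$. Pruning keeps the coordinates with $2d_i<d_h$. Initially $\phi=2L_j(y)$, and finally $\phi=b$. So it suffices to show that the drift is nonpositive.

As in (6), the pruning moves contribute at most
$$V-w\phi-\sum_{i,t}u_iu_t(1-q_{ti})(d_t-2d_i)_+.$$
Any other move changes $\phi$ by at most $\sum_iu_i\sigma_i(b'-2d_i)$, where $b'\le b$ is the new value of $b$. Among these moves, those that remove $i$ have total weight $(1-w)+\sum_tu_t(1-q_{ti})$.

Let $\tau_i=\min\{d_t:u_t>0,\ q_{ti}<1\}$. If this set is empty, the terms involving $\tau_i$ below are omitted. We claim that every move removing $i$ has
$$b'\le\beta_i:=d_i+\tau_i+\max\{d_i,\tau_i\}.$$
Let $t$ attain the minimum. If $t$ is eligible for $i$, then the scan reached total weight one no later than at $t$. The move then elects a facility within $d(i,t)$ of $i$, so $b'\le2d_i+\tau_i$. If $t$ is not eligible, then
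$$b'\le\rho(j)\le d_t+\rho(t)\le d_t+d(t,i)\le d_i+2\tau_i.$$
This proves the claim.

Bound $b'$ by $b$ on weight $1-w$, and by $\beta_i$ on the remaining weight. The terms in $b$ cancel, and the drift is at most
$$-V+\sum_{i,t}u_iu_t(1-q_{ti})\big(\beta_i-\max\{2d_i,d_t\}\big).\tag{8}$$

Define $\psi(x,x')=(\min\{x,\,x'-x\})_+$. Every nonzero term of (8) has $d_t\ge\tau_i$, and then
$$\beta_i-\max\{2d_i,d_t\}\le\beta_i-\max\{2d_i,\tau_i\}=\tau_i+\psi(d_i,\tau_i)\le\tau_i+\psi(d_i,d_t).$$

Let $\tau^*\ge0$ maximize $\tau\cdot u(\{t:d_t\ge\tau\})$. Put $\omega(x)=x-\tau^*\mathbf 1[x\ge\tau^*]\ge0$ and $V^*=\sum_iu_i\omega(d_i)$. The maximum equals $V-V^*$, so the terms $\tau_i$ contribute at most $w(V-V^*)$.

For $x\le x'$, we have $\psi(x',x)=0$ and $\psi(x,x')\le\omega(x)+\omega(x')$. Indeed, $\omega(x)=x$ if $x<\tau^*$, and $\omega(x')\ge x'-x$ otherwise. By symmetrization, the terms $\psi$ contribute at most $wV^*$. Thus (8) is at most $-V+wV\le0$. ∎

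It remains to supply a facility at distance about $\rho(j)$ from each client. We do this with a random sample, paid for by mass given up in Lemma 2.

**Lemma 7.** *Fix $y^+$ and $y^-$, and let $0\le\kappa\le\kappa_0$. In polynomial time one can sample $T$ with*
$$\mathbb Ef(T)\le(2+O(\varepsilon))L(y^{\kappa+\kappa_0}),\qquad\mathbb E|T|=k-\kappa N,\qquad\operatorname{Var}|T|=O_\varepsilon(N).$$
*Moreover, for $a\in[0,1]^F$ and $\theta\in(0,1]$,*
$$\Pr[a(T)<(1-\theta)^2a(y^\kappa)-2t]\le2e^{-\Omega_\varepsilon(\theta t)}.$$

*Proof.* Put $y'=y^{\kappa+\kappa_0}$ and $B=\lceil4\ln(1/\varepsilon)/\kappa_0\rceil$. Since $y'(F)\ge k/2\ge B$, we can obtain $X$ by applying Lemma 6 to $y'$. Define
$$p_i=\frac{y_i^\kappa-y'_i}{1-y'_i},$$
with $p_i=0$ if $y_i'=1$. Then $p\ge\kappa_0(y^+-y^-)$. The surviving facility of a deficient core has $p_i=\kappa_0/(1+\kappa+\kappa_0)\ge\kappa_0/2$.

Let $W_j=\mathrm{Ball}(j,(1+\varepsilon)\rho(j))$. We claim that either $p(W_j)\ge\ln(1/\varepsilon)$, or $X$ meets $W_j$ in every outcome.

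Let $Z=\mathrm{Ball}(j,\rho(j))$, so $y^+(Z)\ge B$. If $y^-(Z)\le B/2$, then $p(Z)\ge\kappa_0B/2$. Otherwise, $Z$ meets the support of $y^-$ in at least $B/2\ge2$ cells. If all their leaders are deficient, then $p(Z)\ge\kappa_0B/4$.

So suppose that one of these leaders, $s$, is not deficient, and let $s'$ be another of them. Then $d(s,s')\le2\rho(j)+2\varepsilon^2d(s,s')$, so $\ell_s\le3\rho(j)$. With $R=\varepsilon^2\ell_s$, we have $y'(\mathrm{Ball}(s,R))\ge1$ and $\mathrm{Ball}(s,3R)\subseteq Q_s\cap W_j$. If $\rho(s)>3R$, Lemma 6(b) applies. If not, $\mathrm{Ball}(s,3R)$ has $y^+$-mass at least $B$ and $y^-$-mass at most one, so $p(W_j)\ge\kappa_0(B-1)$. This proves the claim.

Among the balls $W_j$ with $p(W_j)\ge1$, greedily choose a maximal disjoint family in order of increasing radius. Apply Lemma 1 to $p$ with these blocks, and round the remaining coordinates independently. This gives a set $S_0$, independent of $X$, that meets every chosen ball. Let $T=X\cup S_0$.

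In the first case of the claim, $S_0$ meets $W_j$ with probability at least $1-\varepsilon$. It also always has a facility within $3(1+\varepsilon)\rho(j)$ of $j$. So $\Lambda=\max\{1,d(j,S_0)/\rho(j)\}$ has mean $1+O(\varepsilon)$, is independent of $X$, and satisfies
$$d(j,T)\le\Lambda\min\{d(j,X),\rho(j)\}.$$
In the second case, this inequality holds with $\Lambda=1+\varepsilon$. Lemma 6(a) now gives the cost bound.

Finally,
$$\mathbb E[a(T)\mid S_0]=a(y')+\sum_{i\in S_0}a_i(1-y_i').$$
This quantity has mean $a(y^\kappa)$ and variance at most $\sum_ip_i(1-y_i')=\kappa_0N$. Apply (2) to its last sum. Then, conditioned on $S_0$, apply Lemma 3 to the restriction of $a$ to $F\setminus S_0$. This gives the tail bound and, for $a=1$, the statements about $|T|$. ∎

#### Selecting exactly $k$ facilities

**Lemma 8.** *Let $c$ be a positive constant. Given $T$ with $|T|\le k+c$ and $f(T)\le3\,\mathrm{OPT}$, one can list sets of $k$ facilities in polynomial time so that, with probability at least $\varepsilon/4$, some listed $S$ satisfies one of the following:*

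*(i) $|T\setminus S|\le c$ and $f(S)\le f(T)+\varepsilon\,\mathrm{OPT}$;*

*(ii) $f(S)\le(1+O(\varepsilon))\,\mathrm{OPT}$, and $a(S)\ge r-O_\varepsilon(\sqrt{r\log m})$ for every quota.*

*Proof.* If $|T|\le k$, add arbitrary facilities. Otherwise, repeatedly remove the facility whose removal is cheapest, and list the final set of size $k$. If every removal costs at most $\varepsilon\,\mathrm{OPT}/c$, then (i) holds.

If not, let $T'$ be the set just before the first more expensive removal. Then $|T'|>k$ and $f(T')\le4\,\mathrm{OPT}$. For $i\in T'$, let $n_i$ be its number of clients and let $\ell_i=d(i,T'\setminus\{i\})$. For an optimal solution $O$, the triangle inequality gives
$$n_i\ell_i>\varepsilon\,\mathrm{OPT}/c,\qquad\sum_{i\in T'}n_i\,d(i,O)\le5\,\mathrm{OPT}.$$
Hence $D=\{i\in T':d(i,O)>\varepsilon^2\ell_i\}$ has at most $5c/\varepsilon^3$ elements.

The balls $\mathrm{Ball}(i,\varepsilon^2\ell_i)$ for $i\in T'\setminus D$ are disjoint, and each contains a member of $O$. Fix one such member in each ball. The set $O'$ of remaining members has size $k-|T'|+|D|<|D|$. We can therefore enumerate $T'$, $D$ and $O'$.

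It remains to add to $O'$ one facility $s_i\notin O'$ from each ball. In the cost of client $j$, replace $d(j,s_i)$ by $d(j,i)$ whenever $d(j,i)>\varepsilon\ell_i$. This changes each distance by a factor $1\pm O(\varepsilon)$. For each client, at most one distance is left unreplaced. The modified total cost is thus a constant plus a sum of terms, each depending on a single $s_i$.

By linear programming, choose a distribution for each $s_i$ that minimizes this cost and meets the quotas in expectation. The set $O$ gives a feasible solution. Draw the $s_i$ independently. By Markov's inequality, the cost bound in (ii) holds with probability at least $\varepsilon/2$. For quotas with $r\ge\log m$, apply (2) with $\theta=\sqrt{\log m/r}$, making the total failure probability at most $\varepsilon/4$. For the other quotas, the bound is trivial. ∎

*Proof of Theorem 2.* The linear program gives $L(y)\le\mathrm{OPT}$. Apply Lemma 2, put $B=\max\{1,\min\{1/\theta,N^{1/3}\}\}$, and apply Lemma 5 to $y^\kappa$, where $\kappa\le\kappa_0$ is chosen below.

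We have $\sqrt{BN}\le N/B+1$. By Lemmas 2, 3 and 5, with Markov's and Chebyshev's inequalities, there is a constant $K\ge1$ depending only on $\varepsilon$ such that
$$|T|\le k-\kappa N+K(N/B+1)$$
with probability at least $1-\varepsilon/8$.

By decreasing $\theta$ by a constant factor, we may assume that $\theta\le\kappa_0/K$. Take $\kappa=\min\{\kappa_0,K/B\}$. If $\kappa=K/B$, then $|T|\le k+K$. Otherwise $B<K/\kappa_0\le1/\theta$, so $N\le B^3=O_\varepsilon(1)$. In both cases $|T|\le k+O_\varepsilon(1)$.

If $B=1/\theta$, passing from $y^+$ to $y^\kappa$ lowers a tally by at most $K\theta\,a(y^+)$. Otherwise $N\le B^3$, and the loss is at most $KN/B\le K\theta^{-2}$. Apply (2) to $y^+$ and Lemma 3 to $X$. With probability at least $1-\varepsilon/8$, all quotas satisfy
$$a(T)\ge(1-(K+2)\theta)\,r-O_\varepsilon(\theta^{-2}\log m).$$

By Markov's inequality, $f(T)\le(1+2/e+O(\varepsilon))\,\mathrm{OPT}$ with probability at least $\varepsilon/2$. All three events therefore occur together with probability at least $\varepsilon/4$.

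Now apply Lemma 8. Since $\sqrt{r\log m}\le\theta r+\theta^{-1}\log m$, either outcome gives the theorem after rescaling $\theta$ by a constant. To amplify the probability, repeat the algorithm and return the cheapest listed set that satisfies the relaxed quotas. ∎

*Proof of Theorem 3.* Apply Lemmas 2 and 7. By Chebyshev's inequality, $|T|\le k-\kappa N+K\sqrt N$ with probability at least $1-\varepsilon/8$, for a constant $K$ depending only on $\varepsilon$.

If $N\le(2K/\kappa_0)^2$, take $\kappa=0$. Otherwise, take a rational $\kappa\in[K/\sqrt N,\,2K/\sqrt N]$. In both cases $|T|\le k+O_\varepsilon(1)$. For every $\theta\in(0,1]$,
$$\kappa\min\{a(y^+),N\}\le2K\sqrt{a(y^+)}\le\theta\,a(y^+)+K^2/\theta.$$

The algorithm does not depend on $\theta$, so we may choose $\theta$ separately for each quota. By (2) and Lemma 7, with probability at least $1-\varepsilon/8$ all quotas satisfy
$$a(T)\ge(1-4\theta)r-O_\varepsilon(\theta^{-1}\log m).$$
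Take $\theta=\sqrt{\log m/r}$ when $r\ge\log m$. For smaller $r$, the claimed bound is trivial.

Finally, $\mathbb Ef(T)\le(2+O(\varepsilon))\,\mathrm{OPT}$. Markov's inequality, Lemma 8 and repetition complete the proof as before. ∎
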